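# How Many Transitions Must Be Collapsed? Sharp Uniform Error Analysis of On-Policy LSTD with Chebyshev Polynomials and Extension to Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

To control the uniform error of least-squares temporal difference learning (LSTD) with $F$ Chebyshev basis functions, Ma and Powell collapse on the order of $\log F$ transitions into one. We determine how many are needed. With $k$ transitions and discount factor $\gamma$, the worst-case uniform approximation factor of on-policy LSTD is $F^{1/p+o(1)}$, where $p$ is the exponent at which the $L^p$ norm of Fourier truncation equals $\gamma^{-k}$. In dimension $d$, uniform convergence holds for all chains when the value function has more than $d/p$ derivatives. It can fail, on a single uniformly ergodic Feller chain, when the value function has fewer. To match regression on exact values, $d\log\log F/\log(1/\gamma)-O(1)$ transitions are necessary and sufficient. The same law governs splines. With hat functions, one-step LSTD is uniformly stable for $\gamma<1/2$ and polynomially unstable in the worst case for $\gamma>1/2$.

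## 1 Introduction

Each step of policy iteration solves Bellman's equation for a fixed policy,

$$V(x)=r(x)+\gamma\int_{\mathcal X}P(x,dx')V(x'). \tag{1}$$

When the state is continuous, LSTD replaces $V$ by a combination of $F$ basis functions. If the states are sampled on-policy, the resulting mean square error is within a constant factor of the best possible (Tsitsiklis & Van Roy (1997)). Policy improvement needs more. It maximizes over the approximation, so one narrow spike can attract the decisions made in every state.

Ma & Powell (2010) therefore work in the supremum norm. Their basis consists of Chebyshev polynomials, reweighted to be orthonormal under the invariant law. To bound the bias, they collapse $k$ transitions into one, with $\gamma^k$ of order $1/F$. We ask whether the collapse is needed, and what each collapsed transition buys. Since the Lebesgue constant of Chebyshev projection is only logarithmic, one might expect that omitting the collapse costs a few logarithms. In fact it costs a power of $F$, and the power can be identified.

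Let $\kappa_q$ be the norm on $L^q(\mathbb R)$ of the operator that discards all frequencies outside $[-1,1]$. Define $p\in(2,\infty)$ by

$$\gamma^k\kappa_p^{\,d}=1. \tag{2}$$

Classical estimates of $\kappa_p$ give

$$\frac1\pi\arcsin\gamma^{k/d}\ \le\ \frac1p\ \le\ \frac2\pi\arctan\gamma^{k/d}. \tag{3}$$

We prove the following about the large-sample limit of LSTD. The results cover every smooth positive reweighting when $d=1$, and the Chebyshev invariant law in every dimension.

1. The mean square guarantee extends to $L^q$ for $q<p$ and fails for $q>p$. The worst-case factor is then $F^{1/p-1/q+o(1)}$, including at $q=\infty$ (theorem 1).
2. Uniform convergence holds for all value functions in $C^s$ if $s>d/p$, and fails for some if $s<d/p$ (theorem 2). The failure can make policy iteration abandon an optimal policy (corollary 6.1).
3. The worst-case uniform factor has the same order as that of regression if and only if $\gamma^k(\log F)^d$ stays bounded (theorem 3).

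Section 2 reviews earlier work, and section 3 defines the estimator and the exponent. Section 4 proves the upper bound. Section 5 contains the main construction, a chain that attains the exponent. Section 6 derives the three theorems, section 7 treats splines, and section 8 concludes.

## 2 Literature Review

The approximation factor of a method is the largest ratio between its error and the error of the best approximation by the basis. Figure 1 lists what is known about the uniform factor for our basis. Here $\Pi$ denotes least squares projection.

| Source | Condition | Uniform factor |
|---|---|---|
| Tsitsiklis & Van Roy (1997), with (5) below | none | $O(F^{1/2})$ |
| Amortila et al. (2023) | none | $O(F)$ |
| Contraction argument, as in Lee (2024) | $\gamma^k\lVert\Pi\rVert_\infty\le 1/2$ | $O((\log F)^d)$ |
| Theorem 1 | $k$ fixed | $F^{1/p+o(1)}$, sharp |
| Theorem 3 | $\gamma^k(\log F)^d=O(1)$ | $O((\log F)^d)$, and only then |

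Figure 1: Bounds on the uniform approximation factor of LSTD

### 2.1 Mean square bounds

LSTD is due to Bradtke & Barto (1996), and Lagoudakis & Parr (2003) combine it with policy iteration. Yu & Bertsekas (2010) and Scherrer (2010) refine the mean square bound. Mou et al. (2020) prove matching lower bounds, and Duan & Wainwright (2022) study multi-step methods on a single path.

### 2.2 Uniform bounds

Gordon (1995) proves stability for approximators that do not expand the supremum norm. The same argument applies whenever $\gamma^k\|\Pi\|_\infty<1$ (see Lee (2024)). It already gives the sufficiency half of theorem 3, up to an additive constant in $k$.

Amortila et al. (2023) find optimal instance-dependent factors for off-policy evaluation, with lower bounds in which the features are chosen adversarially. Chen & Qi (2022) obtain optimal uniform rates for sieve estimators, assuming a bounded transition density and a further condition on the uniform approximation error. Maran & Szepesvári (2026) show how the Lebesgue constant governs misspecified regression. Our results show that a small Lebesgue constant does not control LSTD, even on-policy and for standard bases.

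### 2.3 Discussion of related works

The basis, the estimator and the question come from Ma & Powell (2010). Our upper bound adapts the perturbation argument of Meyers (1963) for elliptic equations, which Badr & Russ (2012) carry over to Galerkin schemes.

The lower bound uses a power-law distribution of amplitudes, in the spirit of the staircase laminates of Faraco (2003). Lemma 5.2 is an elementary case of the link between majorization and doubly stochastic operators (Ryff (1965)). Lemma 5.5 adapts the positivity argument of Pólya (1928). It is related to Einsiedler & Tuncel (2001) and to the description of catalytic majorization by $\ell_p$ norms (Aubrun & Nechita (2008)). We know of no earlier work that identifies the exponent (2) or the resulting thresholds.

## 3 Preliminaries and the algorithm

### 3.1 Chebyshev basis functions

Let $\mathcal X=[-1,1]^d$, and let $c(x)=\pi^{-d}\prod_i(1-x_i^2)^{-1/2}$ be the Chebyshev density.

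**Assumption 3.1** *The invariant probability measure is $\mu(dx)=w(x)^{-2}c(x)\,dx$, where $w$ is positive and $C^\infty$ on $\mathcal X$.*

The basis functions are $\phi_j=w\,t_j$ for $j\in\{0,\dots,N\}^d$, where $t_j$ are the normalized tensor Chebyshev polynomials. They are orthonormal in $L^2(\mu)$. For $d=1$ this is the basis of Ma & Powell (2010), whose analysis also needs $w$ to be bounded.

Write $F=(N+1)^d$, let $\mathcal G_N$ be the span of the basis, and let $\Pi=\Pi_N$ be the orthogonal projection onto it. Norms of functions on $\mathcal X$ refer to $\mu$. Constants never depend on $N$ or on the chain.

The substitution $x_i=\cos\theta_i$ identifies functions on $\mathcal X$ with $2\pi$-periodic functions that are even in each coordinate. Then $\mu=\pi^{-d}w^{-2}d\theta$ on $[0,\pi]^d$, and

$$\Pi_Ng=w\,S_N(g/w), \tag{4}$$

where $S_N$ keeps the frequencies in $[-N,N]^d$. In particular, the case $w\equiv1$ is also the cosine basis under the uniform law.

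We use two classical inequalities (Timan (1963)). Nikolskii's inequality gives

$$\|z\|_{q_2}\le CF^{1/q_1-1/q_2}\|z\|_{q_1}\qquad(z\in\mathcal G_N,\ 2\le q_1\le q_2\le\infty), \tag{5}$$

with $C$ independent of $q_1,q_2$. By duality, $\|\Pi g\|_2\le CF^{1/2}\|g\|_1$. Jackson's inequality gives, for the Hölder class $C^s(\mathcal X)$,

$$\inf_{z\in\mathcal G_N}\|V-z\|_\infty\le C_sN^{-s}\|V\|_{C^s}. \tag{6}$$

### 3.2 Markov chains

Let $\mathcal P$ be the set of Markov kernels that leave $\mu$ invariant. Each is a contraction on every $L^q(\mu)$.

We call $P\in\mathcal P$ *regular* if it maps continuous functions to continuous functions (the Feller property) and satisfies $P(x,\cdot)\ge\eta\mu$ for all $x$ and some $\eta>0$. A regular chain is uniformly ergodic and positive Harris (Meyn & Tweedie (1993)). For such a chain, every continuous $V$ is the value function of the continuous reward $r=V-\gamma PV$.

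### 3.3 LSTD with collapsed transitions

Put $\lambda=\gamma^k$. From a trajectory $x_0,x_1,\dots$, the algorithm returns

$$\phi^T\Big[\sum_{i=0}^{m}\phi(x_i)\big(\phi(x_i)-\lambda\phi(x_{i+k})\big)^T\Big]^{-1}\sum_{i=0}^{m}\phi(x_i)\sum_{j=0}^{k-1}\gamma^jr(x_{i+j}).$$

By (1), $\sum_{j<k}\gamma^jP^jr=V-\lambda P^kV$. For a positive Harris chain, the law of large numbers shows that the estimate converges almost surely, as $m\to\infty$, to the solution $z\in\mathcal G_N$ of

$$z=\Pi\big(V+\lambda P^k(z-V)\big). \tag{7}$$

For every $P\in\mathcal P$ we have $\|\lambda\Pi P^k\|_2\le\gamma$. Hence (7) has a unique solution, which we denote by $LV=L_NV$, and

$$\|LV\|_2\le\frac{2}{1-\gamma}\|V\|_2,\qquad \|LV\|_\infty\le CF^{1/2}\|V\|_\infty. \tag{8}$$

The map $L$ is a linear projection onto $\mathcal G_N$. Its approximation factor is therefore

$$\Lambda_q(N,k,P)=\sup_{V\notin\mathcal G_N}\frac{\|LV-V\|_q}{\inf_{z\in\mathcal G_N}\|V-z\|_q}=\sup_{V\neq0}\frac{\|LV-V\|_q}{\|V\|_q},$$

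where $V$ ranges over continuous functions. The worst case is $\Lambda_q^*(N,k)=\sup_{P\in\mathcal P}\Lambda_q(N,k,P)$. Regression on exact values returns $\Pi V$, and its uniform factor has order $(\log N)^d$.

### 3.4 The critical exponent

Let $S$ be the Fourier multiplier on $\mathbb R^d$ whose symbol is the indicator of $[-1,1]^d$. Thus $\kappa_q$ is its $L^q$ norm when $d=1$. This constant is studied by De Carli & Laeng (2000), but we use only the next lemma.

Let $\mathcal D$ be the space of real Schwartz functions whose Fourier transforms have compact support disjoint from the hyperplanes $\xi_i=0$ and $\xi_i=\pm1$. Then $S\mathcal D\subset\mathcal D$.

**Lemma 3.1** *On $[2,\infty)$, the function $\kappa_q$ is continuous and strictly increasing, and*

$$1/\sin(\pi/q)\le\kappa_q\le\cot(\pi/2q). \tag{9}$$

*The $L^q(d\theta)$ norm of $S_N$ is at most $\kappa_q^d$. For every $q\in[2,\infty]$, the supremum of $\|Sf\|_q/\|f\|_q$ over $\mathcal D$ is $\kappa_q^d$, where $\kappa_\infty=\infty$.*

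**Proof:**

A real operator has the same $L^q$ norm on real and complex functions. By dilation and modulation, the multiplier of every bounded interval has norm $\kappa_q$. Such a multiplier is half the difference of two modulated Hilbert transforms, each of norm $\cot(\pi/2q)$ (Pichorides (1972)). The multipliers of $[0,T]$ converge strongly to the Riesz projection, whose norm is $1/\sin(\pi/q)$ (Hollenbeck & Verbitsky (2000)). This proves (9).

By the Riesz–Thorin theorem, $\log\kappa_q$ is convex in $1/q$. Together with (9), this gives continuity and strict monotonicity.

A multiplier that is continuous at the integers restricts to a periodic multiplier of no larger norm (de Leeuw (1965)). Apply this to $[-N-\frac12,N+\frac12]$ in each coordinate to bound $S_N$.

For the last claim, Fubini's theorem and tensor products reduce us to $d=1$. Schwartz functions approach the norm $\kappa_q$. For $q=\infty$, this is because the kernel $\sin y/(\pi y)$ is not integrable. Multiply $\hat f$ by smooth, even, compactly supported cutoffs that vanish near $0,\pm1$ and increase to one elsewhere. By the Hausdorff–Young inequality, the resulting functions and their images under $S$ converge in $L^q$ to $f$ and $Sf$. ∎

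Hence (2) has a unique solution $p\in(2,\infty)$, and (3) follows from (9).

## 4 Stability of policy evaluation below the critical exponent

We first show that in one dimension the weight contributes only a term controlled by the mean square norm.

**Lemma 4.1** *For $2\le q<\infty$ we have $\|\Pi g\|_q\le Cq^d\|g\|_q$, with $C$ independent of $q$. If $d=1$ or $w\equiv1$, then also*

$$\|\Pi g\|_q\le\kappa_q^d\|g\|_q+C\|g\|_2 .$$

**Proof:**

The first claim follows from (4) and lemma 3.1, because $\kappa_q\le2q/\pi$ and both $w$ and $1/w$ are bounded. The case $w\equiv1$ is immediate.

Let $d=1$. Put $\tilde w=w^{2/q}$ and $Tg=\tilde wS_N(g/\tilde w)$. Division by $\tilde w$ is an isometry from $L^q(\mu)$ onto $L^q(d\theta/\pi)$, so $\|Tg\|_q\le\kappa_q\|g\|_q$. On the circle, the kernel of $\Pi-T$ is the Dirichlet kernel at $\theta-\theta'$ multiplied by

$$\frac{w(\theta)}{w(\theta')}-\frac{\tilde w(\theta)}{\tilde w(\theta')}.$$

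This factor is $O(\operatorname{dist}(\theta,\theta'))$, while the Dirichlet kernel is $O(1/\operatorname{dist}(\theta,\theta'))$ uniformly in $N$. The product is bounded, so $\|(\Pi-T)g\|_\infty\le C\|g\|_2$. ∎

**Proposition 1** *Suppose $d=1$ or $w\equiv1$, and let $2\le q<p$. Then $\|LV\|_q\le C_q\|V\|_q$ for all $N$ and all $P\in\mathcal P$.*

**Proof:**

By (7), $z=LV$ equals $\Pi g$ with $g=V+\lambda P^k(z-V)$. We have $\|g\|_q\le2\|V\|_q+\lambda\|z\|_q$, and $\|g\|_2\le C\|V\|_q$ by (8). Lemma 4.1 gives $(1-\lambda\kappa_q^d)\|z\|_q\le C_q\|V\|_q$. Finally, $\lambda\kappa_q^d<1$ because $q<p$. ∎

## 5 Construction of a chain that attains the exponent

By (7), the error $e=LV-V$ solves

$$e=\Pi(h+V)-V,\qquad h=\lambda P^ke.$$

We choose $h$ and $V$ first, and then find a chain that satisfies the second equation. A narrow bump of shape $f$ in $h$ creates a bump of shape $Sf$ in $e$. For $q>p$, the new bump can have larger $L^q$ norm even after discounting. The chain uses this surplus to assemble fewer and taller bumps, until the tallest has height nearly $F^{1/p}$.

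In this section $d$ and $w$ are arbitrary.

### 5.1 Prescribing the action of a chain

It is enough to solve the second equation approximately.

**Lemma 5.1** *Let $h,V$ be continuous, and put $e=\Pi(h+V)-V$. For every $P\in\mathcal P$ and every $k$,*

$$\|LV-V-e\|_\infty\le \frac{CF}{1-\gamma}\,\|\lambda P^ke-h\|_1 .$$

**Proof:**

The function $z=LV-V-e$ lies in $\mathcal G_N$. By (7), $z-\lambda\Pi P^kz=\Pi(\lambda P^ke-h)$. Hence $(1-\gamma)\|z\|_2\le CF^{1/2}\|\lambda P^ke-h\|_1$. Now apply (5). ∎

**Lemma 5.2** *Let $H,G$ be bounded Borel functions on a box $B$. Suppose that $\mu(H>\sigma)\le\mu(G>\sigma)$ and $\mu(H<-\sigma)\le\mu(G<-\sigma)$ for all $\sigma>0$. Then some $\mu$-preserving kernel $Q$ on $B$ satisfies*

$$\|QG-H\|_{L^1(B)}=\Big|\int_B(G-H)\,d\mu\Big|.$$

**Proof:**

Normalize $\mu$ on $B$. Couple two points $X,Y$ of law $\mu$ so that $H(X)$ and $G(Y)$ are comonotone. Comparing quantile functions, the hypotheses give $H(X)=\xi G(Y)$ almost surely, with a random $\xi\in[0,1]$.

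Toss a coin with success probability $\xi$. On success put $Y'=Y$. On failure draw $Y'$ independently from the law of $Y$ conditioned on failure. Then $Y'$ has law $\mu$. Let $Q$ be the conditional law of $Y'$ given $X$. We obtain

$$QG(X)-H(X)=\mathbb P(\text{failure}\mid X)\;\mathbb E[G(Y)\mid\text{failure}],$$

where the right side is zero if failure has probability zero. So $QG-H$ has constant sign, and its integral equals that of $G-H$. ∎

The next lemma replaces $Q$ by the $k$-th power of a Feller kernel.

**Lemma 5.3** *Let $Q$ be a $\mu$-preserving kernel on a closed box $B$, let $G$ be bounded, and let $k\ge1$ and $\delta>0$. There is a Feller kernel $P_B\in\mathcal P$ that maps $B$ into $B$, fixes every point outside the interior of $B$, and satisfies $\|P_B^kG-QG\|_{L^1(B)}<\delta$.*

**Proof:**

By slicing one coordinate at a time, partition $B$ into boxes $B_a$ of equal measure and small diameter. Let $\mathsf E$ be conditional expectation on this partition. As the mesh tends to zero, $\mathsf EG\to G$ and $\mathsf EQ\mathsf EG\to QG$ in $L^1$. The operator $\mathsf EQ\mathsf E$ is given by a doubly stochastic matrix $(D_{ab})$.

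Split each $B_a$ into boxes $B_{a,1},\dots,B_{a,k}$ of equal measure. Define a doubly stochastic matrix $M$ on the labels as follows. For $i<k$ it moves $(a,i)$ to $(a,i+1)$. It moves $(a,k)$ to $(b,1)$ with probability $D_{ab}$. Let $P_0$ move the label by $M$ and then sample from $\mu$ within the new box. In $k$ steps, $(a,i)$ moves to $(b,i)$ with probability $D_{ab}$. Hence $P_0^k\mathsf EG=\mathsf EQ\mathsf EG$, and $\|P_0^kG-QG\|_1<\delta/2$ for a fine partition.

For each label $\alpha$, choose a continuous function $0\le\zeta_\alpha\le1$ supported in the interior of $B_\alpha$, all with the same integral $\bar\zeta>0$. Put

$$P_Bg=\Big(1-\sum_\alpha\zeta_\alpha\Big)g+\sum_{\alpha,\alpha'}\zeta_\alpha M_{\alpha\alpha'}\,\bar\zeta^{-1}\!\int\zeta_{\alpha'}g\,d\mu .$$

This kernel is Feller, and it preserves $\mu$ because $M$ is doubly stochastic. As $\bar\zeta\uparrow\mu(B_\alpha)$, we have $\|P_Bg-P_0g\|_{L^1(B)}\to0$ for every bounded $g$. Telescoping gives the same for the $k$-th powers. ∎

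### 5.2 Placing bumps in the state space

Fix $\epsilon\in(0,1/3)$. Let $N$ be a large real number and put $R=N^\epsilon$. Let $B\subset[1,2]^d$ be a cube of side $N^{-\epsilon}$ in the variable $\theta$. We call a quantity *negligible* if it is $O(N^{-M})$ for every $M$.

For $f\in\mathcal D$ and $y\in\mathbb Z^d$, define the bump

$$[f]_y(\theta)=w(\theta)\sum_{\iota\in\{\pm1\}^d}\ \sum_{l\in\mathbb Z^d}f\big(N(\iota\theta+2\pi l)-y\big),$$

where $\iota\theta$ is the coordinatewise product. By Poisson summation, the periodization of $f(N\theta-y)$ has $j$-th Fourier coefficient proportional to $\hat f(j/N)e^{-ij\cdot y/N}$. Since $\hat f$ vanishes near the faces of the cube, there is $\delta=\delta(f)>0$ such that

$$\Pi_n[f]_y=[Sf]_y\qquad\text{for all integers }n\in[N,(1+\delta)N]. \tag{10}$$

Let $m(f,\sigma)$ be the Lebesgue measure of $\{|f|>\sigma\}$. Let $m_R(f,\sigma)$ be the measure of the part of this set in $[-R,R]^d$.

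A *design* is a list of pairs $(f_b,v_b)$ in $\mathcal D$, depending on $N$, together with a number $\lambda_0\in(0,1)$. Writing $g_b=S(f_b+v_b)-v_b$, we require the following, with constants independent of $N$.

- **(D1)** There are at most $N^{d(1-3\epsilon)}$ pairs.
- **(D2)** The functions $f_b,v_b,g_b$ are bounded by a fixed power of $N$. Outside $[-R,R]^d$ they are bounded by $C_M|y|^{-M}$ for every $M$. Their Fourier transforms vanish on a fixed ball around the origin.
- **(D3)** For a fixed $\rho>1$ and all $\sigma>0$, $\ \sum_bm_R(\lambda_0g_b,\rho\sigma)\ge\rho\sum_bm_R(f_b,\sigma)$.

By (D1), for large $N$ we can give each pair two centers $y_b^+,y_b^-\in\mathbb Z^d$ such that the *cells* $N^{-1}(y_b^\pm+[-R,R]^d)$ are disjoint and lie in $B$. Put

$$h=\sum_{b,\pm}\pm[f_b]_{y_b^\pm},\qquad V=\sum_{b,\pm}\pm[v_b]_{y_b^\pm},\qquad e=\sum_{b,\pm}\pm[g_b]_{y_b^\pm}.$$

Then $e=\Pi_n(h+V)-V$ whenever (10) holds for all the $f_b$ and $v_b$. Let $h^\circ$ equal $\pm w(\theta)f_b(N\theta-y_b^\pm)$ on the corresponding cell, and zero off the cells. Define $V^\circ$ and $e^\circ$ in the same way.

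**Lemma 5.4** *For a design, the functions $h-h^\circ$, $V-V^\circ$ and $e-e^\circ$ are uniformly negligible, and so is $\int e\,d\mu$. For each $k$ there is a kernel $P_B$ as in lemma 5.3 such that $\|\lambda_0P^ke-h\|_1$ is negligible for every $P\in\mathcal P$ that agrees with $P_B$ on $B$. The bounds are uniform in $k$, $\lambda_0$ and $P$.*

**Proof:**

Every term omitted from $h^\circ$, $V^\circ$ or $e^\circ$ is evaluated outside $[-R,R]^d$. By (D1) and (D2), the sum of these terms is negligible.

Unfolding the reflections gives

$$\int[f]_y\,d\mu=\pi^{-d}\int_{\mathbb R^d}w(\theta)^{-1}f(N\theta-y)\,d\theta.$$

Expand the smooth function $1/w$ in a Fourier series. For the functions in (D2), only frequencies of size at least a constant times $N$ contribute, and $\|f\|_1$ is polynomially bounded. Hence $h$ and $e$ have negligible means, and so do $h^\circ$ and $e^\circ$.

Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $B$. For large $N$ we have $(w_+/w_-)^2\le\rho$. Each bump occurs with both signs, so for either sign and every $\sigma>0$,

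$$\mu(\pm h^\circ>\sigma)\le\frac{\sum_bm_R(f_b,\sigma/w_+)}{(\pi N)^dw_-^2}\le\frac{\sum_bm_R(\lambda_0g_b,\sigma/w_-)}{(\pi N)^dw_+^2}\le\mu(\pm\lambda_0e^\circ>\sigma).$$

The middle inequality is (D3). Apply lemma 5.2 with $H=h^\circ$ and $G=\lambda_0e^\circ$, and then lemma 5.3 with tolerance $2^{-N}$. This makes $\|\lambda_0P_B^ke^\circ-h^\circ\|_{L^1(B)}$ negligible.

If $P$ agrees with $P_B$ on $B$, no mass leaves $B$. By invariance no mass enters it, so $P^ke^\circ=0$ almost everywhere outside $B$. Replacing $e^\circ,h^\circ$ by $e,h$ changes the norm negligibly. ∎

### 5.3 Balancing the amplitudes

An operator norm compares one moment of $f$ and $Sf$, whereas (D3) compares their distributions at every level. The following lemma closes this gap. We call a function *rapidly decreasing* if it is $O((1+|y|)^{-M})$ for every $M$.

**Lemma 5.5** *Let $1\le p_1<\infty$. Consider a family of pairs $(f,g)$ of rapidly decreasing functions, closed under multiplication by positive scalars. Suppose that for each $q\in[p_1,\infty]$ some pair satisfies $\|g\|_q>\|f\|_q$. Then there are finitely many pairs $(f_i,g_i)$, a number $\rho>1$, and integers $0\le n_{ij}\le C\rho^{p_1j}$ for $j\ge0$, such that $g_0\ne0$, $n_{00}\ge1$, and*

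$$\sum_{i,j}n_{ij}\,m(\rho^{-j}g_i,\rho\sigma)\ \ge\ \rho\sum_{i,j}n_{ij}\,m(\rho^{-j}f_i,\sigma)\qquad\text{for all }\sigma>0. \tag{11}$$

**Proof:**

(a) *Generating functions.* The norms are continuous in $q$ on the compact interval $[p_1,\infty]$. So there are finitely many pairs and $\rho>1$ such that, for each $q$, some $i$ has $\|g_i\|_q>\rho^4\|f_i\|_q$. Let $i=0$ be an index that serves $q=\infty$. For $l\in\mathbb Z$ put

$$a_{il}=m(g_i,\rho^{2-l})-\rho\,m(f_i,\rho^{-l}),\qquad A_i(t)=\sum_la_{il}t^l .$$

The coefficients vanish for very negative $l$. By rapid decrease they grow subexponentially, so the series converges absolutely for $0<t<1$.

For any $f$ and finite $q$, summing a geometric series under the integral gives

$$\rho^{-q}\|f\|_q^q\le(1-\rho^{-q})\sum_lm(f,\rho^{-l})\rho^{-ql}\le\|f\|_q^q.$$

Hence $(1-\rho^{-q})A_i(\rho^{-q})\ge\rho^{-3q}\|g_i\|_q^q-\rho\|f_i\|_q^q$, which is positive if $i$ serves $q$.

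Let $l$ be the least integer with $\rho^{2-l}<\|g_0\|_\infty$. Then $\rho^{3-l}\ge\|g_0\|_\infty$, so $\rho^{-l}>\|f_0\|_\infty$. Thus $a_{0l}>0$ and all earlier coefficients of $A_0$ vanish.

Multiplying a pair by a power of $\rho$ shifts its coefficients. We may therefore assume that $a_{il}=0$ for all $l<0$ and that $a_{00}>0$. Put $\tau=\rho^{-p_1}$ and $\psi_i=\max(A_i,0)$. At each point of $[0,\tau]$ some $A_i$ is positive, so for some $\delta_0>0$,

$$\sum_iA_i(t)\psi_i(t)\ge2\delta_0\qquad(0\le t\le\tau). \tag{12}$$

(b) *Slowly varying weights.* For a large integer $T$, let $t_j=\tau\min(j/T,1)$ for $j\ge0$, and $t_j=0$ for $j<0$. Put $\omega_0=1$, $\omega_j=(t_1\cdots t_j)^{-1}$ and $\nu_{ij}=\omega_j\psi_i(t_j)$. Then

$$\frac1{\omega_j}\sum_i\sum_{l=0}^ja_{il}\,\nu_{i,j-l}=\sum_i\sum_{l\ge0}a_{il}\;t_jt_{j-1}\cdots t_{j-l+1}\;\psi_i(t_{j-l}).$$

The terms with $l>j$ vanish because they contain the factor $t_0=0$.

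Each term on the right is bounded by $C|a_{il}|\tau^l$, which is summable. Also $|t_{j-l}-t_j|\le l/T$. By uniform continuity, the right side differs from $\sum_iA_i(t_j)\psi_i(t_j)$ by an amount that tends to zero as $T\to\infty$, uniformly in $j$. By (12), we can fix $T$ so that the right side is at least $\delta_0$ for all $j\ge0$. With $T$ fixed, $\tau^{-j}\le\omega_j\le C\tau^{-j}$.

(c) *Rounding.* Let $n_{ij}=\lceil K\nu_{ij}\rceil$. We have $\sum_i\sum_{l\le j}|a_{il}|\le C\tau^{-j}\le C\omega_j$. For $K$ large, the rounding errors are therefore smaller than $K\delta_0\omega_j$, and

$$\sum_i\sum_{j\ge0}n_{ij}\,a_{i,l-j}\ge0\qquad\text{for every }l\in\mathbb Z.$$

Moreover $n_{ij}\le C\rho^{p_1j}$, and $n_{00}\ge1$ because $\psi_0(0)>0$. If $\rho^{-l}\le\sigma\le\rho^{1-l}$, monotonicity gives

$$m(\rho^{-j}g_i,\rho\sigma)-\rho\,m(\rho^{-j}f_i,\sigma)\ge a_{i,l-j}.$$

Multiplying by $n_{ij}$ and summing proves (11). ∎

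### 5.4 One chain for all degrees

**Proposition 2** *Fix $k$ and $0<\beta<1/p$. There is a regular kernel $P$ with the following property. For every large integer $n$ there are a function $V_n\in C^\infty(\mathcal X)$ and a box $B_n$, with $\operatorname{diam}B_n\to0$, such that*

1. *$\|V_n\|_{C^s}\le C_sn^s$ for every $s\ge0$;*
2. *$L_nV_n-V_n\ge n^{d\beta}$ on a set of measure at least $n^{-d}/C$;*
3. *$|L_nV_n-V_n|\le1$ outside $B_n$.*

**Proof:**

Choose $p_1>p$ and $\epsilon>0$ with $(1-5\epsilon)/p_1>\beta$. Choose $\eta\in(0,1)$ so small that $\lambda_0=(1-\eta)^k\lambda$ satisfies $\lambda_0\kappa_{p_1}^d>1$. By lemma 3.1, the family $\{(f,\lambda_0Sf):f\in\mathcal D\}$ satisfies the hypothesis of lemma 5.5. Let $f_i$, $\rho$ and $n_{ij}$ be as in that lemma, and put $\sigma_0=\max_i\|\lambda_0Sf_i\|_\infty$. Fix $v\in\mathcal D$ with $\|\lambda_0(Sv-v)\|_\infty>\rho\sigma_0$.

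(a) *The design at scale $N$.* Let $J$ be the largest integer with $\rho^{p_1J}\le N^{d(1-5\epsilon)}$. For each $i$ and $0\le j\le J$, take $n_{ij}$ copies of $(\rho^{J-j}f_i,0)$. Their total number $Z$ is $O(N^{d(1-5\epsilon)})$. Add $\lceil C_1ZR^d\rceil$ copies of $(0,v)$, where $C_1$ is a large constant.

There are $O(N^{d(1-4\epsilon)})$ pairs in all, so (D1) holds. Condition (D2) holds because we use finitely many functions in $\mathcal D$ with polynomially bounded amplitudes.

To check (D3) for $\sigma\ge\sigma_0$, apply (11) at level $\rho^{-J}\sigma$. The terms with $j>J$ vanish on the left and may be dropped on the right. By (D2), the level sets on the left lie in $[-R,R]^d$ for large $N$. For $\sigma<\sigma_0$, the right side of (D3) is at most $\rho Z(2R)^d$. The copies of $(0,v)$ alone exceed this when $C_1$ is large.

The function $V$ is built from translates of $v$ with $1$-separated centers, so its $\theta$-derivatives of order $j$ are $O(N^j)$. Since $n_{00}\ge1$ and both signs occur, $e^\circ\ge\rho^J/C$ on a set of measure at least $N^{-d}/C$. By the choice of $J$, we have $\rho^J/N^{d\beta}\to\infty$.

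(b) *The chain.* Let $\delta$ be valid in (10) for $v$ and all the $f_i$. Use the scales $N_l=(1+\delta)^l$ for $l\ge l_0$. The numbers $N_l^{-\epsilon}$ are summable, so for large $l_0$ there are disjoint closed cubes $B^l\subset[1,2]^d$ with these sides. Let $P'$ equal the kernel of lemma 5.4 on each $B^l$, and the identity elsewhere.

Then $P'\in\mathcal P$. For continuous $g$, the function $P'g-g$ is a sum of continuous functions with disjoint supports. The $l$-th is bounded by the oscillation of $g$ on $B^l$, which tends to zero. So $P'$ is Feller, and

$$P(x,\cdot)=(1-\eta)P'(x,\cdot)+\eta\mu$$

is regular. Moreover,

$$\lambda P^ke=\lambda_0P'^ke+(\lambda-\lambda_0)\int e\,d\mu .$$

(c) *The error.* Given $n$, choose $l$ with $N_l\le n<N_{l+1}$. Take the design at scale $N_l$ and put $B_n=B^l$. By (10) and lemmas 5.1 and 5.4, $L_nV-V-e^\circ$ is uniformly negligible.

Let $V_n$ be $V$ times a fixed smooth cutoff that equals one on $[1,2]^d$ and has compact support in $(0,\pi)^d$. On this support the map $\theta\mapsto x$ is a diffeomorphism. This gives property 1 for integer $s$, and interpolation gives it for all $s$. Since $V_n-V$ is negligible, (8) shows that $L_nV_n-V_n-e^\circ$ is still negligible. Properties 2 and 3 follow. ∎

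## 6 Sharp error bounds and the number of collapsed transitions

### 6.1 A fixed number of transitions

**Theorem 1 (Approximation factor of on-policy LSTD)** *Suppose $d=1$ or $w\equiv1$. Fix $k$, and define $p$ by (2). If $2\le q<p$, then $\Lambda_q^*(N,k)$ is bounded in $N$. If $p\le q\le\infty$, then*

$$\Lambda_q^*(N,k)=F^{1/p-1/q+o(1)}.$$

*For every $\epsilon>0$, a single regular chain satisfies $\Lambda_q(N,k,P)\ge F^{1/p-1/q-\epsilon}$ for all large $N$. This lower bound holds for every $d$ and $w$.*

**Proof:**

The first claim is proposition 1. Let $q\ge p$ and $2\le q_0<p$. By (5) and proposition 1, $\|LV\|_q\le CF^{1/q_0-1/q}\|V\|_q$. Letting $q_0\uparrow p$ gives the upper bound.

In proposition 2 we have $\|V_n\|_q\le C$ and $\|L_nV_n-V_n\|_q\ge n^{d\beta-d/q}/C$. Taking $\beta$ close to $1/p$ gives the lower bound. ∎

**Theorem 2 (Threshold for uniform convergence)** *Under the hypotheses of theorem 1, for every $s>0$,*

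$$\sup_{P\in\mathcal P}\ \sup_{\|V\|_{C^s}\le1}\|L_NV-V\|_\infty=N^{d/p-s+o(1)}.$$

*In particular, if $s>d/p$, then $L_NV\to V$ uniformly for every $P\in\mathcal P$ and $V\in C^s$. If $s<d/p$, there are a regular chain and a function $V\in C^s$ with $\limsup_N\|L_NV\|_\infty=\infty$.*

**Proof:**

The upper bound follows from theorem 1 and (6). The lower bound follows from proposition 2.

Suppose $s<d/p$, and choose $t$ and $\beta$ with $s<t<d\beta<d/p$. For the chain of proposition 2, put $V=\sum_in_i^{-t}V_{n_i}$. Choose the $n_i$ inductively, increasing so fast that the following hold.

- The sum $\sum_in_i^{s-t}$ is finite, so that $V\in C^s$.
- The terms before the $i$-th have image of supremum norm at most one under $L_{n_i}-I$. This is possible by (6) and (8), since their sum is smooth.
- The terms after the $i$-th have image of supremum norm at most one under $L_{n_i}-I$. This is possible by (8).

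Then

$$\max_{\mathcal X}L_{n_i}V\ge n_i^{d\beta-t}-C,\qquad |L_{n_i}V|\le C\ \text{ outside }B_{n_i}. \tag{13}$$

The first bound tends to infinity. ∎

**Remark:** If $s\ge d/2$, no collapse is needed. If $s<d/2$, the threshold is

$$k=\frac{d\log\kappa_{d/s}}{\log(1/\gamma)},$$

which does not depend on $F$. For $C^1$ value functions and $d\ge3$, the numerator lies between $d\log(d/\pi)$ and $d\log(2d/\pi)$ by (9). Since $\kappa_3^3\ge8/(3\sqrt3)$, ordinary one-step LSTD can diverge on a $C^1$ value function of three variables as soon as $\gamma\ge0.65$.

In these examples $L_NV\to V$ in mean square. The next result shows that the spikes still affect the decisions.

**Corollary 6.1** *If $0<s<d/p$, there is a Markov decision process with compact convex state and action spaces, continuous contributions and Feller transitions with the following properties. Its optimal policy has a regular post-decision chain and a post-decision value function $V\in C^s$. For infinitely many $N$, every policy that is greedy for $L_NV$ loses at least a fixed positive amount from every initial state.*

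**Proof:**

Take $P$ and $V$ satisfying (13). Put $r=V-\gamma PV$ and $\nu=\min(s,1)$. A state is a pair $(y,x)\in\mathcal X^2$, and an action is a point $u\in\mathcal X$. The contribution is $r(y)-K|u-x|^\nu$, where $K$ is one plus the $\nu$-Hölder constant of $V$. The post-decision state is $u$, and the next state is $(u,x')$ with $x'\sim P(u,\cdot)$.

The policy $u=x$ has post-decision chain $P$ and post-decision value $V$. Relative to this policy, the action $u$ has advantage

$$\gamma\big(V(u)-V(x)\big)-K|u-x|^\nu\le-|u-x|^\nu.$$

So the policy is optimal.

A greedy action for $L_{n_i}V$ maximizes $\gamma L_{n_i}V(u)-K|u-x|^\nu$. By (13), for large $i$ it lies in $B_{n_i}$, whatever the state. Summing discounted advantages and using $P\ge\eta\mu$, the loss is at least

$$\frac{\eta\gamma}{1-\gamma}\int\operatorname{dist}(x,B_{n_i})^\nu\,\mu(dx).$$

This stays bounded away from zero because $\operatorname{diam}B_{n_i}\to0$. ∎

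### 6.2 A growing number of transitions

**Theorem 3 (Matching regression)** *For every $d$ and $w$, and every sequence $k_N\ge1$, we have $\Lambda_\infty^*(N,k_N)=O((\log N)^d)$ if and only if*

$$k_N\ge\frac{d\log\log N}{\log(1/\gamma)}-O(1).$$

**Proof:**

With $\lambda=\gamma^{k_N}$, the condition says that $\lambda(\log N)^d$ is bounded.

(a) *Sufficiency.* Let $q=a\log N$ for a small constant $a>0$. By lemma 4.1, we can choose $a$ so that $\lambda\|\Pi\|_q\le1/2$ for large $N$. Then (7) gives

$$\|LV\|_q\le4\|\Pi\|_q\|V\|_\infty\le C(\log N)^d\|V\|_\infty.$$

Since $F^{1/q}$ is bounded, (5) gives the same bound for $\|LV\|_\infty$.

(b) *Necessity.* We use a continuous version of Fejér's example of a bounded function with large Fourier sums. Take $\epsilon=1/5$ and $\ell=\lfloor\frac12\log_2R\rfloor$. Fix a smooth probability density $\chi$ with compact support in $(1/2,1)$, and put

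$$f_1(y)=2\sum_{l=1}^{\ell}\int\chi(t)\Big[\cos\big((1-2^{-l}t)y\big)-\cos\big((1+2^{-l}t)y\big)\Big]dt=4\sin y\sum_{l=1}^\ell\Psi(2^{-l}y),$$

where $\Psi(y)=\int\chi(t)\sin(ty)\,dt$.

Since $|\Psi(y)|\le C\min(|y|,1/|y|)$, the function $f_1$ is bounded uniformly in $\ell$. The operator $S$ keeps only the first cosine, so $Sf_1\ge2\ell\cos1\ge\ell$ on $[-1,1]$. Both $f_1$ and $Sf_1$ are bounded by $C_M\ell(1+2^{-\ell}|y|)^{-M}$, and their spectra avoid $(-1/2,1/2)$.

Let $f\in\mathcal D$ be the $d$-fold tensor power of $f_1$. Let $C_0$ be a bound on $|f|$ that is independent of $\ell$. Form a list from $\lceil2R^d\rceil$ copies of $(0,f)$ and one pair $(bf,0)$, where $b=\lambda\ell^d/(8C_0)$. Conditions (D1) and (D2) hold, the latter because $2^\ell\le R^{1/2}$.

We check (D3) with $\lambda_0=\lambda$ and $\rho=2$. Its right side is at most $2(2R)^d$, and vanishes unless $\sigma<\lambda\ell^d/8$. For such $\sigma$ and large $N$, we have $\lambda(Sf-f)\ge\lambda\ell^d/2>2\sigma$ on $[-1,1]^d$. Each copy of $(0,f)$ thus contributes at least $2^d$ to the left side, which proves (D3).

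For this design, $\|V\|_\infty\le C$ and $\|e^\circ\|_\infty\ge b\ell^d/C$. Apply lemmas 5.1 and 5.4 with $n=N$ and $P=P_B$. For large $N$ we obtain

$$\Lambda_\infty^*(N,k_N)\ge\lambda(\log N)^{2d}/C-1.$$

If the left side is $O((\log N)^d)$, then $\lambda(\log N)^d$ is bounded. ∎

**Remark:** Suppose $P^k$ has a density bounded by $M$ with respect to $\mu$. Then $\|P^kz\|_\infty\le M\|z\|_2$, and (7) and (8) give $\Lambda_\infty(N,k,P)=O(M(\log N)^d)$. Polynomial growth on a fixed chain therefore requires transitions without a bounded density. Uniform ergodicity does not exclude such transitions.

## 7 Extension to spline approximation

The instability does not depend on the Lebesgue constant being unbounded. Let $\mathcal X=\mathbb R/\mathbb Z$ with uniform $\mu$, and let $\mathcal G_N$ consist of the periodic splines of a fixed positive degree with knots $i/N$. Define $L$ and $\Lambda^*_\infty$ as before.

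In this section, $S$ denotes the orthogonal projection of $L^2(\mathbb R)$ onto splines of that degree with integer knots, and $\tilde\kappa_q$ is its $L^q$ norm. The Gram matrix of the B-splines is a convolution whose symbol is a positive trigonometric polynomial. Hence the kernel of $S$ decays exponentially, and $\tilde\kappa_\infty<\infty$.

**Theorem 4 (Stability threshold for splines)** *If $\gamma^k\tilde\kappa_\infty<1$, then $\Lambda^*_\infty(N,k)$ is bounded. If $\gamma^k\tilde\kappa_\infty>1$, then $\gamma^k\tilde\kappa_p=1$ has a unique solution $p\in(2,\infty)$, and*

$$\Lambda_\infty^*(N,k)=N^{1/p+o(1)}.$$

*In the second case, for every $0<s<1/p$, the sequence $\|L_NV\|_\infty$ is unbounded for some regular chain and some $V\in C^s$. For linear splines, $\tilde\kappa_\infty=2$.*

**Proof:**

We verify the properties of the basis that were used in sections 4–6.

(a) *The exponent.* Take $\mathcal D=C_c^\infty(\mathbb R)$. Functions in $\mathcal D$ approach the norm $\tilde\kappa_q$ for every $q\in[2,\infty]$, and their images are continuous and rapidly decreasing. So $\tilde\kappa_q$ is lower semicontinuous on $[2,\infty]$. Its logarithm is convex in $1/q$, nonnegative, and zero at $q=2$. Hence $\tilde\kappa_q$ is continuous and nondecreasing, and strictly increasing wherever it exceeds one. This gives the unique $p$.

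(b) *Upper bounds.* The kernel of $S$ acts on bounded functions and commutes with integer shifts. If $g$ is $N$-periodic, then $Sg$ is an $N$-periodic spline and $g-Sg$ is orthogonal to every B-spline. Thus $\Pi_N$ is, after dilation, the restriction of $S$ to $N$-periodic functions. Truncating $g$ to many periods and using the decay of the kernel gives $\|\Pi_N\|_q\le\tilde\kappa_q$.

Inequality (5) holds with $F=N$, by equivalence of norms for polynomials on one interval. The proof of proposition 1 now applies whenever $\gamma^k\tilde\kappa_q<1$, including $q=\infty$. Both upper bounds follow.

(c) *Lower bounds.* For integers $N$ and $y$, put $[f]_y(\theta)=\sum_{l\in\mathbb Z}f(N(\theta+l)-y)$. By (b), identity (10) holds with $n=N$. Place the intervals $B$ in $[1/3,2/3]$.

The spectral condition in (D2) was used only to make the means of $h$ and $e$ negligible. Here it can be dropped, because the means of opposite bumps cancel exactly. Lemmas 5.1–5.5 and the design in proposition 2 then apply unchanged, and no cutoff is needed.

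One interval for each $N$ gives the lower bound on $\Lambda^*_\infty$. The scales $N_l=2^l$ give proposition 2 along powers of two. The summation in theorem 2 then produces $V$. It applies because smooth functions are approximated with error $O(1/N)$, while $\|L_N\|_\infty=O(N^{1/2})$.

(d) *Linear splines.* The supremum of $|Sf|$ is its supremum over the knots. We have $Sf(0)=\int\psi f$, where $\psi$ is the decaying linear spline with $\psi(j-1)+4\psi(j)+\psi(j+1)=6\delta_{j0}$. Thus $\psi(j)=\sqrt3(-t)^{|j|}$ with $t=2-\sqrt3$, and

$$\tilde\kappa_\infty=\|\psi\|_1=2\sum_{j\ge0}\sqrt3\,t^j\,\frac{1+t^2}{2(1+t)}=\sqrt3\,\frac{1+t^2}{1-t^2}=2. \qquad ∎$$

## 8 Conclusion

The worst-case uniform error of on-policy LSTD is set by the exponent at which the $L^p$ norm of the projection cancels the discount. Collapsing transitions raises that exponent. A number of transitions depending only on dimension, smoothness and discount ensures uniform convergence, and a doubly logarithmic number is needed to match regression.

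Three questions remain open. We have not decided the boundary case $s=d/p$. For $d\ge2$ and nonconstant $w$, we have proved theorem 3 and the lower bounds, but not the upper bound of theorem 1. Finally, our chains are built for the basis, and their rewards are only known to be continuous. It would be useful to know how the exponent changes for reversible chains, or when the dynamics and rewards are smooth.
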